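\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\tA{\widetilde{A}}
\def\od{\overline{d}}
\def\eps{\varepsilon}
\def\vp{\varphi}

\begin{document}

\title{\textbf{Quantum-to-classical rate distortion coding for ergodic sources
and the Connes--Narnhofer--Thirring entropy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the quantum-to-classical rate distortion function of every
stationary ergodic source with finite-dimensional outputs, which may be entangled
across time. The distortion is measured by an arbitrary bounded symbol-wise
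observable with a finite reconstruction alphabet. The optimal rate is the least
Holevo information rate of a stationary decomposition of the source that meets
the distortion constraint. We then prove that the supremum of this rate, over all
distortion observables and all attainable distortion levels, is the
Connes--Narnhofer--Thirring (CNT) dynamical entropy of the source. This gives the
CNT entropy a source coding theorem for every ergodic state of a spin chain. The
same methods show that $k$ independent copies of an ergodic source have $k$ times
its CNT entropy, an identity that fails for general quantum dynamical systems.
\end{abstract}

\section{Introduction}

The entropy rate of a classical ergodic source has two meanings in coding theory.
It is the optimal rate of lossless compression. It is also the largest value
that a rate distortion function of the source can take, reached when the fidelity
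criterion is made as demanding as possible \cite{Shannon,Berger}. The same number
is the Kolmogorov--Sinai entropy of the shift, and this coincidence is the main
link between information theory and ergodic theory.

For an ergodic quantum source, the lossless rate is the von Neumann entropy rate
\cite{Schumacher,BKSS,BS}. The Kolmogorov--Sinai entropy has a quantum
generalization of quite a different form, due to Connes, Narnhofer and Thirring
(CNT) \cite{CNT}. It has been studied extensively as an invariant of dynamical
systems \cite{Stormer,NS}, and there are several results on its
information-theoretic content. Benatti related the entropy of a single subalgebra
to accessible information \cite{Benatti}, and Neshveyev and St{\o}rmer proved a
McMillan theorem for tracial states of asymptotically abelian systems with
locality \cite{NSMcMillan}. Alicki bounded certain classical capacities by another
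dynamical entropy \cite{Alicki}. We know of no earlier coding problem, however,
whose optimal rate is the CNT entropy for every ergodic source.

We find such a problem in the quantum-to-classical (q-c) rate distortion theory of
Datta, Hsieh, Wilde and Winter \cite{DHWW}. There, Alice measures $n$ outputs of a
quantum source and sends the result to Bob, who produces a classical sequence. The
quality of the sequence is judged by a distortion observable, which compares it
with a reference system purifying the source. For memoryless sources,
Ref.~\cite{DHWW} derives the optimal rate from Winter's measurement compression
theorem \cite{Winter}. Later work on quantum rate distortion has added side
information, auxiliary resources and other fidelity criteria
\cite{WDHW,KW21,SAP,Fang}, again for memoryless sources. One-shot bounds are also
known \cite{DRRW}. Yet the light emitted by a driven atom, or a sequence of spins
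drawn from an interacting chain, is in general entangled across time.

Memory creates a difficulty that has no classical counterpart. A block of $n$
outputs is purified by the reference \emph{together with the past and the future
of the source}. Measurement compression applied to the block pays for correlations
with all three, although only the reference is used to judge the distortion.
Moreover, the effect of a measurement on the reference involves the square root of
the $n$-site density operator, and an ergodic source need not have any decay of
correlations with which to control it.

In this paper we solve the q-c rate distortion problem for all stationary ergodic
sources with finite-dimensional outputs, bounded distortion observables and finite
reconstruction alphabets. The rate distortion function is the minimum of a Holevo
information rate over stationary decompositions of the source. This is a quantum
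version of the process formula of Gray, Neuhoff and Omura \cite{GNO}, and it
reduces to the formula of Ref.~\cite{DHWW} in the memoryless case. The main step
is to replace an arbitrary observable of the reference by a local operator, with
an error that is small for all measurements and all block lengths at once.

We then show that the supremum of all the rate distortion functions of an ergodic
source is its CNT entropy. The two meanings of the classical entropy rate thus
belong to two quantum entropies: lossless storage is governed by the von Neumann
entropy rate, and lossy classical description by the CNT entropy. Their difference
is a density of entanglement of formation, and an example illustrates that it need
not vanish.

Finally, we apply these methods to the tensor product problem for dynamical
entropy \cite{Stormer}. Narnhofer, St{\o}rmer and Thirring found a dynamical system
of zero CNT entropy whose tensor square has positive entropy \cite{NST}. For spin
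chains one might expect a similar failure, because entanglement of formation is
not additive \cite{Shor,Hastings}. We prove that the CNT entropy is nevertheless
additive on tensor powers of every ergodic source.

Section~\ref{sec-def} collects definitions and the published results that we use.
Section~\ref{sec-obs} introduces distortion observables for sources with memory and
shows how to localize them. The main results are the coding theorem
(Theorem~\ref{thm:rd} in Section~\ref{sec-rd}), the characterization of the CNT
entropy (Theorem~\ref{thm:cnt} in Section~\ref{sec-cnt}), and the tensor power
formula (Theorem~\ref{thm:power} in Section~\ref{sec-power}).

\section{Notations and definitions}
\label{sec-def}

Logarithms are to base $2$. We write $H$ for von Neumann entropy and $I$ for mutual
information. The outputs of the source are systems $A_i$, $i\in\mathbb{Z}$, each of
dimension $d_A<\infty$. For a finite set $J\subset\mathbb{Z}$, let $\cA_J$ be the
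algebra of operators on $A_J\equiv(A_i)_{i\in J}$, and put $A^n\equiv A_{[1,n]}$.
Elements of the algebras $\cA_J$ are called \emph{local}, and $\cA$ is the
C$^*$-algebra that they generate. The shift $\tau$ maps $\cA_J$ onto $\cA_{J+1}$.

A \emph{stationary source} is a state $\vp$ on $\cA$ with $\vp\circ\tau=\vp$. Its
density operator on $A_J$ is $\rho_J$, and $\rho_n\equiv\rho_{[1,n]}$. The source is
\emph{ergodic} if it is an extreme point of the set of stationary states.
Equivalently, the variance of $\frac1n\sum_{i=1}^n\tau^i(b)$ tends to zero for every
local Hermitian $b$ \cite[Sec.~4.3]{BR}. The entropy rate is
\[
s(\vp)\equiv\lim_{n\to\infty}\tfrac1nH(\rho_n)=\inf_n\tfrac1nH(\rho_n).
\]
The limit also exists for periodic states. It is affine in the state and is
unchanged by shifting the state. All of these notions apply as well to chains whose
sites include a classical register.

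A \emph{stationary decomposition} of $\vp$, with finite alphabet $\cX$, is a
stationary state $\lambda$ of a chain with sites $X_iA_i$, where $X_i$ is classical
with values in $\cX$, whose marginal on $\cA$ is $\vp$. We write its marginal on
$X^nA^n$ as
\begin{equation}
\sum_{x^n}p(x^n)\,|x^n\rangle\langle x^n|\otimes\sigma_{x^n},
\qquad\text{so that}\qquad\sum_{x^n}p(x^n)\sigma_{x^n}=\rho_n .
\label{eq:block}
\end{equation}
The positive functionals $\lambda_x(b)\equiv\lambda(|x\rangle\langle x|_{X_0}\otimes b)$
on $\cA$ sum to $\vp$. For fixed $\vp$ and $\cX$, the stationary decompositions form
a convex set $\cC$, which is compact and metrizable in the topology of convergence
of finite marginals. The sequence $H(A^n|X^n)_\lambda$ is subadditive, so we can
define
\begin{align}
s(A|X)_\lambda&\equiv\lim_{n\to\infty}\tfrac1nH(A^n|X^n)_\lambda
=\inf_n\tfrac1nH(A^n|X^n)_\lambda,\label{eq:inf}\\
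\chi(\lambda)&\equiv\lim_{n\to\infty}\tfrac1nI(X^n;A^n)_\lambda=s(\vp)-s(A|X)_\lambda .
\end{align}
The Holevo information rate $\chi$ is affine on $\cC$, and by (\ref{eq:inf}) it is
lower semicontinuous. It is at most the entropy rate $s(X)_\lambda$ of the classical
process.

Besides standard entropy inequalities, Uhlmann's theorem and the gentle measurement
lemma, we use the following three results.

\begin{lemma}[Monotonicity of Lieb's functional \cite{Lieb,Uhlmann}]
\label{lem:lieb}
Let $\Psi$ be a unital completely positive map between matrix algebras, and let the
density operators $\rho,\sigma$ satisfy $\Tr\{\rho\Psi(a)\}=\Tr\{\sigma a\}$ for all
$a$. Then
\[
\Tr\{\sqrt\rho\,\Psi(a)^\dagger\sqrt\rho\,\Psi(a)\}\le
\Tr\{\sqrt\sigma\,a^\dagger\sqrt\sigma\,a\}.
\]
\end{lemma}

\begin{lemma}[Quantum Shannon--McMillan theorem \cite{BKSS}]
\label{lem:sm}
Consider an ergodic state, of entropy rate $s$, on a chain whose one-site algebra is
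a finite-dimensional C$^*$-algebra. For every $\delta>0$, the eigenvalues of its
$n$-site density operator that lie in $[2^{-n(s+\delta)},2^{-n(s-\delta)}]$ have total
weight tending to one.
\end{lemma}

Let $h(\vp)$ denote the CNT entropy of the shift in the state $\vp$. Since $\cA$ is
nuclear, it coincides with the entropy of Sauvageot and Thouvenot, and the reader may
take (\ref{eq:st}) as its definition.

\begin{lemma}[CNT entropy \cite{CNT,ST,NS}]
\label{lem:st}
For every stationary source,
\begin{equation}
h(\vp)=\sup_\lambda\Big[s(X)_\lambda-\inf_mH(X_0|A_{[-m,m]})_\lambda\Big],
\label{eq:st}
\end{equation}
where $\lambda$ ranges over the stationary decompositions of $\vp$ with all finite
alphabets. The CNT entropy of $\tau^\ell$, which is the shift of the chain obtained
by grouping the sites into blocks of length $\ell$, equals $\ell h(\vp)$.
\end{lemma}

\section{Distortion observables for sources with memory}
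\label{sec-obs}

Let $(\pi,|\Omega\rangle)$ be the GNS representation of a stationary source $\vp$.
The vector $|\Omega\rangle$ purifies the entire output of the source, and the
observables of the \emph{reference} form the commutant $\cR\equiv\pi(\cA)'$. A q-c
\emph{distortion observable} is an operator
\[
\Delta=\sum_{x\in\cX}\Delta_x\otimes|x\rangle\langle x|,
\qquad\Delta_x\in\cR,\quad0\le\Delta_x\le d_{\max},
\]
with $\cX$ finite and $d_{\max}<\infty$. It enters only through the functionals
\begin{equation}
f_x(b)\equiv\langle\Omega|\Delta_x\,\pi(b)|\Omega\rangle,\qquad b\in\cA .
\label{eq:f}
\end{equation}
Its translate to time $i$ has the functionals $f_x\circ\tau^{-i}$.

Call a functional $f$ \emph{dominated} if $0\le f\le C\vp$ for some constant $C$.
Formula (\ref{eq:f}) is a bijection between the positive elements of $\cR$ and the
dominated functionals \cite[Thm.~2.3.19]{BR}. Our definition therefore covers every
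physical choice of reference. Indeed, if the source is part of a larger stationary
system in a state $\omega$, then any bounded observable $c\ge0$ of the other part
gives the dominated functional $b\mapsto\omega(b\otimes c)$.

One particular reference will be useful. For $a,b\in\cA_J$, define
\[
K_J(a,b)\equiv\Tr\{\sqrt{\rho_J}\,a^\dagger\sqrt{\rho_J}\,b\}.
\]
This is a positive semidefinite Hermitian form with $K_J(a,a)\le\|a\|^2$. It is real
and symmetric on Hermitian operators, and non-negative on pairs of positive
operators. By Lemma~\ref{lem:lieb}, applied to the inclusion map,
\begin{equation}
K_J(a,a)\le K_{J'}(a,a)\qquad\text{for }J'\subset J,\ a\in\cA_{J'} .
\label{eq:mono}
\end{equation}
By polarization, the limit $K(a,b)\equiv\lim_{J\uparrow\mathbb{Z}}K_J(a,b)$ exists for
all local $a,b$. It is shift invariant, and $K(1,b)=\vp(b)$.

Let $\tA_i$ be a copy of $A_i$, and let a bar denote complex conjugation in a fixed
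product basis $\{|z\rangle\}$. The canonical purification
$|\psi_J\rangle=\sum_z\sqrt{\rho_J}|z\rangle\otimes|z\rangle$ satisfies
$\langle\psi_J|b\otimes\bar a|\psi_J\rangle=K_J(a,b)$. Hence
\begin{equation}
\mu(b\otimes\bar a)\equiv K(a,b)
\end{equation}
defines a stationary state $\mu$ of the chain with sites $A_i\tA_i$. We call $\tA$ the
\emph{mirror chain}. This construction goes back to Woronowicz \cite{Wor}. For local
$b\ge0$ we have $0\le K(b,\cdot)\le\|b\|\vp$, and this dominated functional describes
the local observable $\bar b$ of the mirror chain.

If $0\le f\le C\vp$, let $F_J$ be the density of $f$ on $\cA_J$, and set
\[
a^f_J\equiv\rho_J^{-1/2}F_J\,\rho_J^{-1/2},
\]
with inverses taken on the support. Then $0\le a_J^f\le C$, and
$f(b)=K_J(a^f_J,b)$ for all $b\in\cA_J$. The next lemma shows that a single local
operator can replace $a_J^f$ for all large $J$. It is a relative of the martingale
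convergence theorem for generalized conditional expectations \cite{HT}. The proof
below needs no faithfulness or mixing assumption.

\begin{lemma}[Localization]
\label{lem:loc}
For dominated functionals $f$ and $g$, the limit
\begin{equation}
\langle f,g\rangle\equiv\lim_{J\uparrow\mathbb{Z}}K_J(a^f_J,a^g_J)
\label{eq:pair}
\end{equation}
exists and is symmetric in $f,g$. Given $f$ and $\eps>0$, the operator
$a=a^f_{[-m,m]}$ has the following properties for all sufficiently large $m$:
\begin{align}
|f(b)-K_J(a,b)|&\le\eps\|b\|&&\text{for all finite }J\supset[-m,m]\text{ and }b\in\cA_J,
\label{eq:loc1}\\
|\langle f,g\rangle-g(a)|&\le\eps&&\text{for all }0\le g\le\vp .
\label{eq:loc2}
\end{align}
Furthermore, for every local $b\ge0$,
\begin{equation}
\langle f,K(b,\cdot)\rangle=f(b).
\label{eq:loc3}
\end{equation}
\end{lemma}

\begin{proof}
Write $a_J=a_J^f$ and $\kappa_J=K_J(a_J,a_J)=f(a_J)\le C^2$. For $J'\subset J$ we have
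$K_J(a_J,a_{J'})=f(a_{J'})=\kappa_{J'}$, and so (\ref{eq:mono}) gives
\[
0\le K_J(a_J-a_{J'},a_J-a_{J'})=\kappa_J-2\kappa_{J'}+K_J(a_{J'},a_{J'})
\le\kappa_J-\kappa_{J'} .
\]
Thus $\kappa_J$ is increasing and bounded. Choose $m$ so large that
$\sup_J\kappa_J-\kappa_{[-m,m]}\le\eps^2$. Since $f(b)-K_J(a,b)=K_J(a_J-a,b)$, the
Cauchy--Schwarz inequality gives (\ref{eq:loc1}).

For $0\le g\le\vp$, put $b=a_J^g$ in (\ref{eq:loc1}). This gives
$|K_J(a^f_J,a^g_J)-g(a)|\le\eps$ for all $J\supset[-m,m]$. As $\eps$ is arbitrary, the
net in (\ref{eq:pair}) is Cauchy, and (\ref{eq:loc2}) follows. The limit exists for
every dominated $g$ by scaling, and each term of the net is symmetric.

For (\ref{eq:loc3}) we may assume $\|b\|\le1$. By (\ref{eq:loc2}), the left-hand side
is within $\eps$ of $K(b,a)=K(a,b)$. By the limit of (\ref{eq:loc1}), so is the
right-hand side.
\end{proof}

We define the distortion of a stationary decomposition by
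\begin{equation}
d(\lambda)\equiv\sum_x\langle f_x,\lambda_x\rangle\in[0,d_{\max}].
\label{eq:dlambda}
\end{equation}
By (\ref{eq:loc2}), $d$ is a uniform limit of expectations of local operators. It is
therefore affine and continuous on $\cC$, and it has a minimum $D_{\min}$. For a local
observable of the mirror chain, (\ref{eq:loc3}) gives a simpler expression:
\begin{equation}
f_x=K(b_x,\cdot)\ \text{ for all }x\qquad\Longrightarrow\qquad
d(\lambda)=\sum_x\lambda_x(b_x).
\label{eq:dlocal}
\end{equation}

\section{Quantum-to-classical rate distortion coding for ergodic sources}
\label{sec-rd}

A code of length $n$ is a POVM $\Lambda=\{\Lambda_{x^n}\}_{x^n\in\cX^n}$ on $A^n$.
Alice has no access to the other outputs, and she shares no randomness or entanglement
with Bob. Let $|\Lambda|$ be the number of non-zero elements of the POVM, so that
she sends one of $|\Lambda|$ messages. The average distortion is
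\begin{equation}
\od(\Lambda)\equiv\frac1n\sum_{i=1}^n\sum_{x}f_x\big(\tau^{-i}(\Lambda_{i,x})\big),
\qquad\Lambda_{i,x}\equiv\sum_{x^n:\,x_i=x}\Lambda_{x^n}.
\label{eq:avg}
\end{equation}
A pair $(R,D)$ is \emph{achievable} if there are codes $\Lambda^{(n)}$, one for each
length $n$, with
\[
\limsup_{n\to\infty}\tfrac1n\log|\Lambda^{(n)}|\le R,\qquad
\limsup_{n\to\infty}\od(\Lambda^{(n)})\le D .
\]
The rate distortion function $R^{qc}_\Delta(D)$ is the infimum of the rates $R$ for
which $(R,D)$ is achievable.

We write $I(X^n;\cR)_\Lambda$ for the Holevo information of the ensemble
$r\mapsto\langle\Omega|r\,\pi(\Lambda_{x^n})|\Omega\rangle$ that the measurement prepares
on the reference. It is defined by Araki's relative entropy \cite{OP}. We use only that
it obeys data processing and is at most $\log|\Lambda|$.

\begin{theorem}
\label{thm:rd}
Let $\vp$ be a stationary ergodic source and $\Delta$ a q-c distortion observable. No
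distortion below $D_{\min}$ is achievable, and for every $D\ge D_{\min}$,
\begin{equation}
R^{qc}_\Delta(D)=\min_{\lambda\in\cC:\ d(\lambda)\le D}\chi(\lambda).
\label{eq:main}
\end{equation}
For $D>D_{\min}$ we also have
\begin{equation}
R^{qc}_\Delta(D)=\lim_{n\to\infty}\frac1n\
\inf_{\Lambda\text{ on }A^n:\ \od(\Lambda)\le D}I(X^n;\cR)_\Lambda .
\label{eq:main2}
\end{equation}
\end{theorem}

The proof uses two lemmas, which pass from decompositions to measurements and back.
Both hold for every stationary source.

\begin{lemma}
\label{lem:real}
Let $\lambda\in\cC$ have the marginals (\ref{eq:block}), and let $\Lambda^{(n)}$ be
codes such that
\[
\eta_n\equiv\sum_{x^n}\big\|\sqrt{\rho_n}\,\Lambda^{(n)}_{x^n}\sqrt{\rho_n}
-p(x^n)\sigma_{x^n}\big\|_1\longrightarrow0 .
\]
Then $\od(\Lambda^{(n)})\to d(\lambda)$.
\end{lemma}

\begin{proof}
Fix $\eps>0$. Choose $m$ and $a_x\in\cA_{[-m,m]}$ for the functionals $f_x$ as in
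Lemma~\ref{lem:loc}, so that $0\le a_x\le d_{\max}$. Let $m<i\le n-m$. By
(\ref{eq:loc1}) with $J=[1-i,n-i]$, and by stationarity, the $i$-th term of
(\ref{eq:avg}) is within $|\cX|\eps$ of
\[
\sum_{x^n}\Tr\big\{\tau^i(a_{x_i})\sqrt{\rho_n}\,\Lambda^{(n)}_{x^n}\sqrt{\rho_n}\big\}.
\]
This is within $d_{\max}\eta_n$ of $\sum_x\lambda_x(a_x)$, which by (\ref{eq:loc2}) is
within $|\cX|\eps$ of $d(\lambda)$. The other $2m$ terms lie in $[0,d_{\max}]$. Hence
\[
|\od(\Lambda^{(n)})-d(\lambda)|\le2|\cX|\eps+d_{\max}(\eta_n+2m/n).
\]
Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

Any finite family of operators $\omega_j\ge0$ with sum $\rho_n$ can be written as
\begin{equation}
\omega_j=\sqrt{\rho_n}\,\Lambda_j\sqrt{\rho_n}
\label{eq:pgm}
\end{equation}
for a POVM with the same index set. One takes
$\Lambda_j=\rho_n^{-1/2}\omega_j\rho_n^{-1/2}$ and adds the projector onto the kernel
of $\rho_n$ to one element. In particular, codes with $\eta_n=0$ always exist if the
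rate is not restricted.

In the other direction, let $\Lambda$ be a code of length $n$. Start from the state
$\mu$, measure $\{\bar\Lambda_{x^n}\}$ on every block $[jn+1,jn+n]$ of the mirror chain,
and record the outcome in the registers $X_i$ of that block. This yields a state
$\zeta^\Lambda$ of the chain with sites $X_iA_i$, which has period $n$ and marginal
$\vp$. Thus
\[
\lambda^\Lambda\equiv\frac1n\sum_{i=1}^n\zeta^\Lambda\circ\tau^i
\]
is a stationary decomposition of $\vp$.

\begin{lemma}
\label{lem:back}
We have $d(\lambda^\Lambda)=\od(\Lambda)$ and
$\chi(\lambda^\Lambda)\le\frac1n\log|\Lambda|$. Moreover, for all $\ell\le n$,
\begin{equation}
n\,s(A|X)_{\lambda^\Lambda}\le H(A^n|X^n)_{\zeta^\Lambda}
\le\frac n\ell H(A^\ell|X^\ell)_{\lambda^\Lambda}+2\ell\log d_A .
\label{eq:sandwich}
\end{equation}
\end{lemma}

\begin{proof}
By construction, $\lambda^\Lambda_x=K(b,\cdot)$ with
$b=\frac1n\sum_i\tau^{-i}(\Lambda_{i,x})$. So (\ref{eq:loc3}) gives
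$d(\lambda^\Lambda)=\od(\Lambda)$.

The states $\lambda^\Lambda$ and $\zeta^\Lambda$ have the same entropy rates. In
$\zeta^\Lambda$, each block of the classical process takes at most $|\Lambda|$ values.
Hence $\chi(\lambda^\Lambda)\le s(X)_{\lambda^\Lambda}\le\frac1n\log|\Lambda|$.
Subadditivity over the blocks gives the first inequality in (\ref{eq:sandwich}).

For the second, let $W_i=[i,i+\ell-1]$. The windows $W_i\subset[1,n]$ with $i$ in a
given residue class modulo $\ell$ are disjoint and miss at most $2\ell$ sites of $[1,n]$.
Apply subadditivity to each class and average over the classes. This gives
\[
H(A^n|X^n)_{\zeta^\Lambda}\le\frac1\ell\sum_{i=1}^{n}H(A_{W_i}|X_{W_i})_{\zeta^\Lambda}
+2\ell\log d_A,
\]
where the added terms with $i>n-\ell+1$ are non-negative because $X$ is classical.
Concavity of conditional entropy completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rd}]
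Denote the right-hand side of (\ref{eq:main}) by $F(D)$. The minimum exists because
$\cC$ is compact, $d$ is continuous and $\chi$ is lower semicontinuous. Since $d$ and
$\chi$ are affine, $F$ is convex.

We begin with achievability. Suppose first that $\lambda\in\cC$ is ergodic. We use a
random covering, as in Refs.~\cite{AW,Winter}, to show that
$(\chi(\lambda)+4\delta,d(\lambda))$ is achievable for every $\delta>0$.

The marginals of $\lambda$ are ergodic too, so Lemma~\ref{lem:sm} applies to each of the
chains $XA$, $X$ and $A$. For the last of these it gives projectors $\Pi$ with
$\Tr\{\rho_n\Pi\}\to1$ and $\Tr\Pi\le2^{n(s(\vp)+\delta)}$. Let $\Pi_{x^n}$ project onto
the eigenvectors of $\sigma_{x^n}$ with eigenvalue at most
$2^{-n(s(A|X)_\lambda-2\delta)}$. An eigenvalue of $\sigma_{x^n}$ is an eigenvalue of the
state (\ref{eq:block}) divided by $p(x^n)$. Lemma~\ref{lem:sm} for $XA$ and for $X$
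therefore shows that $\sum_{x^n}p(x^n)\Tr\{\sigma_{x^n}\Pi_{x^n}\}\to1$. Put
$\sigma'_{x^n}=\Pi\,\Pi_{x^n}\sigma_{x^n}\Pi_{x^n}\Pi$. Then
\[
\Tr\{(\sigma'_{x^n})^2\}\le2^{-n(s(A|X)_\lambda-2\delta)},\qquad
\gamma_n\equiv\sum_{x^n}p(x^n)\|\sigma_{x^n}-\sigma'_{x^n}\|_1\longrightarrow0,
\]
the latter by the gentle measurement lemma.

Draw $M=\lceil2^{n(\chi(\lambda)+4\delta)}\rceil$ codewords $c_1,\dots,c_M$ independently
from $p$. An operator $B$ supported on $\Pi$ satisfies
$\|B\|_1\le\sqrt{\Tr\Pi}\,\|B\|_2$. Computing the variance of
$\frac1M\sum_j\sigma'_{c_j}$ in the Hilbert--Schmidt norm, we find that
$\xi\equiv\|\frac1M\sum_j\sigma_{c_j}-\rho_n\|_1$ obeys
\[
\mathbb{E}\,\xi\le2\gamma_n+
\Big(\frac{\Tr\Pi}{M}\,2^{-n(s(A|X)_\lambda-2\delta)}\Big)^{1/2}
\le2\gamma_n+2^{-n\delta/2}\longrightarrow0 .
\]
The state $\frac1M\sum_j|j\rangle\langle j|\otimes\sigma_{c_j}$ is an extension of
$\frac1M\sum_j\sigma_{c_j}$. By Uhlmann's theorem, some extension of $\rho_n$ is within
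$2\sqrt\xi$ of it in trace norm. Dephasing the first register, we obtain operators
$\omega_j\ge0$ with
\[
\sum_j\omega_j=\rho_n,\qquad\sum_j\|\omega_j-\sigma_{c_j}/M\|_1\le2\sqrt\xi .
\]
Let Alice measure the POVM of (\ref{eq:pgm}), and let Bob output $c_j$ on receiving $j$.
This is a random code $\Lambda$ with $|\Lambda|\le M$.

The expectation of $\frac1M\sum_{j:\,c_j=x^n}\sigma_{c_j}$ is $p(x^n)\sigma_{x^n}$. The
averaged POVM $\mathbb{E}\Lambda$ therefore satisfies the hypothesis of
Lemma~\ref{lem:real}, with $\eta_n\le2\sqrt{\mathbb{E}\xi}$. Since $\od$ is affine,
\[
\mathbb{E}\,\od(\Lambda)=\od(\mathbb{E}\Lambda)\longrightarrow d(\lambda).
\]
For each $n$, fix a codebook whose distortion is at most the mean. This proves the claim.

Next we remove the assumption that $\lambda$ is ergodic. The set $\cS$ of achievable pairs
is closed, by a diagonal argument, and is preserved by increasing either coordinate. It
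is also convex: if two codes are used on adjacent blocks, the resulting rate and distortion
are the weighted averages of theirs. Suppose that $(\chi(\lambda),d(\lambda))\notin\cS$ for
some $\lambda\in\cC$. Then there are $\alpha,\beta\ge0$ with
\[
\alpha\chi(\lambda)+\beta d(\lambda)<\inf_{(R,D)\in\cS}(\alpha R+\beta D).
\]
The function $\alpha\chi+\beta d$ is affine and lower semicontinuous, so its minimizers form
a non-empty compact face of $\cC$. This face contains an extreme point $\lambda'$ of $\cC$.
Since $\vp$ is ergodic, $\cC$ is itself a face of the set of all stationary states, and so
$\lambda'$ is ergodic. But then $(\chi(\lambda'),d(\lambda'))\in\cS$, a contradiction. We
conclude that $(F(D),D)$ is achievable for every $D\ge D_{\min}$.

We turn to the converse. Let the codes $\Lambda^{(n)}$ achieve $(R,D)$, and let $\lambda$ be
a limit point of the decompositions $\lambda^{\Lambda^{(n)}}$. Lemma~\ref{lem:back} and the
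continuity properties of $d$ and $\chi$ give $d(\lambda)\le D$ and $\chi(\lambda)\le R$.
Thus $D\ge D_{\min}$ and $R\ge F(D)$, which proves (\ref{eq:main}).

It remains to prove (\ref{eq:main2}). If $D_{\min}<D'<D$, codes achieving $(F(D'),D')$
eventually have distortion at most $D$. Since $I(X^n;\cR)_\Lambda\le\log|\Lambda|$, the upper
limit of the sequence in (\ref{eq:main2}) is at most $F(D')$. By convexity, $F(D')\to F(D)$
as $D'\uparrow D$.

For the lower limit, define a linear map $\Gamma:\cA_{[1,n]}\to\cR$ by
$\langle\Omega|\Gamma(c)\pi(b)|\Omega\rangle=\mu(b\otimes c)$. It is unital. It is completely
positive because $|\Omega\rangle$ is cyclic and
\[
\sum_{i,j}\langle\Omega|\pi(b_i)^\dagger\,\Gamma(c_i^\dagger c_j)\,\pi(b_j)|\Omega\rangle
=\sum_{i,j}\mu(b_i^\dagger b_j\otimes c_i^\dagger c_j)\ge0 .
\]
Composing the ensemble on $\cR$ with $\Gamma$ gives the functionals
$c\mapsto\mu(\Lambda_{x^n}\otimes c)=K(\Lambda_{x^n},c^T)$. Up to a transposition, which does
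not change entropies, this is the ensemble of $A^n$ given $X^n$ in $\zeta^\Lambda$. Hence
\begin{align*}
\frac1nI(X^n;\cR)_\Lambda&\ge\frac1nH(\rho_n)-\frac1nH(A^n|X^n)_{\zeta^\Lambda}\\
&\ge s(\vp)-\frac1\ell H(A^\ell|X^\ell)_{\lambda^\Lambda}-\frac{2\ell}{n}\log d_A .
\end{align*}
The first inequality is data processing, and the second is (\ref{eq:sandwich}). Take any
sequence of codes with lengths tending to infinity and $\od(\Lambda)\le D$. Pass to a
subsequence along which $\lambda^\Lambda$ converges to some $\lambda$; then $d(\lambda)\le D$.
As $n\to\infty$ and then $\ell\to\infty$, the right-hand side tends to
$\chi(\lambda)\ge F(D)$.
\end{proof}

For a memoryless source, $\mu$ is a product of purifications of a single-site state $\rho$.
If each $\Delta_x$ acts on $\tA_0$, then by (\ref{eq:dlocal}) the distortion depends only on
the marginal of $\lambda$ on $X_0A_0$. By (\ref{eq:inf}) we have
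$\chi(\lambda)\ge I(X_0;A_0)_\lambda$, with equality for product states. So (\ref{eq:main})
becomes a minimum over decompositions $\{\sqrt\rho\,\Lambda_x\sqrt\rho\}$ of $\rho$, and this
is Theorem~3 of Ref.~\cite{DHWW}.

\section{The largest rate and the CNT entropy}
\label{sec-cnt}

We now ask how large a rate the source can ever require. For a stationary source, define
\begin{equation}
e(\vp)\equiv\inf_\lambda s(A|X)_\lambda,
\end{equation}
where the infimum is over the stationary decompositions with all finite alphabets. This is
the part of the entropy rate that no stationary classical record can remove.

\begin{theorem}
\label{thm:cnt}
For every stationary ergodic source $\vp$,
\begin{equation}
\sup_\Delta\ \sup_{D\ge D_{\min}}R^{qc}_\Delta(D)=s(\vp)-e(\vp)=h(\vp).
\label{eq:cnt}
\end{equation}
The supremum is unchanged if $\Delta$ is restricted to local observables of the mirror
chain. The second equality holds for all stationary sources.
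\end{theorem}

The second equality is essentially a reformulation of the theorem of Sauvageot and Thouvenot
\cite{ST}. The new statement is the first one. To prove it, we need a distortion observable
that forces \emph{every} admissible decomposition to be informative. We adapt the logarithmic
loss of classical source coding (see, e.g., Ref.~\cite{CW}): Bob's symbol names a density
operator for a window of the mirror chain, and he is charged according to its logarithm.

\begin{lemma}
\label{lem:log}
Let $\vp$ be a stationary source and $D>e(\vp)$. There are an integer $\ell$ and a local
distortion observable of the mirror chain, with a finite alphabet $\cY$, such that
$D_{\min}\le D$ and
\begin{equation}
d(\lambda)\ge\frac1\ell H(A^\ell|Y^\ell)_\lambda
\label{eq:log}
\end{equation}
for every stationary decomposition $\lambda$ with alphabet $\cY$.
\end{lemma}

\begin{proof}
Choose a stationary decomposition $\lambda^*$, with some alphabet $\cX$, and an integer $\ell$
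such that $H(A^\ell|X^\ell)_{\lambda^*}+1\le\ell D$. Let $W=[0,\ell-1]$ and $\cY=\cX^\ell$. For
$y\in\cY$, let $\sigma_y$ be the state of $A_W$ given $X_W=y$, chosen arbitrarily if $y$ has
probability zero. Set
\[
\theta_y=\tfrac12\big(\sigma_y+d_A^{-\ell}\,1\big),\qquad
b_y=-\tfrac1\ell\log\theta_y\ge0,\qquad f_y=K(b_y,\cdot).
\]
By (\ref{eq:dlocal}), $d(\lambda)=\sum_y\lambda_y(b_y)$. Every state $\sigma$ satisfies
$-\Tr\{\sigma\log\theta_y\}\ge H(\sigma)$. Therefore
$\ell\,d(\lambda)\ge H(A_W|Y_0)_\lambda\ge H(A_W|Y_W)_\lambda$, which is (\ref{eq:log}).

Now consider the decomposition obtained from $\lambda^*$ by setting
$Y_i=(X_i,\dots,X_{i+\ell-1})$. The operator $\theta_y$ commutes with $\sigma_y$, and
$\theta_y\ge\sigma_y/2$. Hence $-\Tr\{\sigma_y\log\theta_y\}\le H(\sigma_y)+1$, and this
decomposition has distortion at most $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cnt}]
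By definition, $\sup_\lambda\chi(\lambda)=s(\vp)-e(\vp)$. So Theorem~\ref{thm:rd} bounds every
rate distortion function by $s(\vp)-e(\vp)$. Conversely, let $D>e(\vp)$ and take $\Delta$ from
Lemma~\ref{lem:log}. By (\ref{eq:log}) and (\ref{eq:inf}), every $\lambda$ with
$d(\lambda)\le D$ has $s(A|Y)_\lambda\le D$. Theorem~\ref{thm:rd} then gives
\[
R^{qc}_\Delta(D)\ge s(\vp)-D .
\]
Letting $D\downarrow e(\vp)$ proves the first equality, using only local observables of the
mirror chain.

For the second equality we show that $h(\vp)=\sup_\lambda\chi(\lambda)$. For any $\lambda$
and $m$,
\begin{align*}
I(X^n;A^n)&\ge I(X^n;A_{[1-m,n+m]})-4m\log d_A\\
&\ge H(X^n)-nH(X_0|A_{[-m,m]})-4m\log d_A .
\end{align*}
The first inequality holds because removing $2m$ sites lowers a mutual information by at most
$4m\log d_A$. The second follows from strong subadditivity and stationarity. Dividing by $n$
and using (\ref{eq:st}), we get $h(\vp)\le\sup_\lambda\chi(\lambda)$. In the other direction,
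apply Lemma~\ref{lem:st} to the chain grouped into blocks of length $\ell$:
\[
\ell h(\vp)\ge\ell\,s(X)_\lambda-H(X^\ell|A^\ell)_\lambda .
\]
Dividing by $\ell$ and letting $\ell\to\infty$ gives $h(\vp)\ge\chi(\lambda)$.
\end{proof}

The following example illustrates that $h(\vp)$ cannot be replaced by $s(\vp)$ in
(\ref{eq:cnt}).
\medskip

\noindent\textbf{Example:} We concatenate quantum erasure codes on a chain of qubits. For a
prime power $Q$ and integers $3\le m\le Q$ and $t<m/2$, there is a quantum MDS code encoding
$m-2t$ systems of dimension $Q$ into $m$ such systems. Any $t$ of the latter are maximally
mixed and decoupled from a purification of the encoded state \cite{GBR,Rains}. Put
\[
m_j=2^{j+8},\quad t_j=j+4,\quad\ell_0=k_0=8,\quad
\ell_{j+1}=m_j\ell_j,\quad k_{j+1}=(m_j-2t_j)k_j .
\]
Let $V_0$ be the full space of $8$ qubits. Let $V_{j+1}\subset V_j^{\otimes m_j}$ be such a
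code, with $Q=2^{k_j}\ge m_j$ and $t=t_j$. Then $V_j$ is a subspace of dimension $2^{k_j}$ of
$\ell_j$ qubits. The ratio $k_j/\ell_j$ decreases to a limit
$r\ge1-\sum_j2t_j/m_j>0.9$.

Let $\omega_j$ be the product of maximally mixed states of $V_j$ on consecutive blocks, and let
$\vp_j$ be the average of its $\ell_j$ shifts. An interval of length $n_j=(t_j-1)\ell_j$ meets
at most $t_j$ blocks, so $\vp_{j+1}$ and $\vp_j$ agree on it. Hence $\vp=\lim_j\vp_j$ exists and
agrees with $\vp_j$ on such intervals. The average of a fixed local observable over
$(t_j-2)\ell_j$ consecutive translates has the same mean in all shifts of $\omega_j$, and its
variance in each is $O(1/t_j)$. Its variance in $\vp$ thus tends to zero, so $\vp$ is ergodic.
Also, $H(\rho_{n_j})\le(t_j-1)k_j+\ell_j+\log\ell_j$, so that $s(\vp)\le r$.

Let $W=[1,n_j]$, and let $J$ be $W$ enlarged by $\ell_{j+1}$ sites on each side. Since
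$|J|\le n_{j+1}$, on $J$ the source is the uniform mixture of the $\ell_{j+1}$ shifts of
$\omega_{j+1}$. In each shift, let $W'$ be the union of the level-$j$ blocks inside $W$. There
are at least $t_j-2$ of them, and $|W\setminus W'|\le\ell_j$. The decoupling property gives
$H(A_{W'}|A_{J\setminus W'})=-H(A_{W'})\le-(t_j-2)k_j$. Thus, for every stationary decomposition,
\[
H(A_W|X_W)\ge-H(A_W|A_{J\setminus W}X_W)\ge-H(A_W|A_{J\setminus W})_\vp
\ge(t_j-2)k_j-\ell_j-\log\ell_{j+1}.
\]
The first inequality is the Araki--Lieb inequality, and the second is strong subadditivity. In
the third, passing from $W'$ to $W$ costs at most $\ell_j$, and mixing the shifts costs at most
$\log\ell_{j+1}$. Dividing by $n_j$ gives $e(\vp)\ge r$. Hence $e(\vp)=s(\vp)=r$ and $h(\vp)=0$.

Lossless compression of this source needs more than $0.9$ qubits per output, and yet every
achievable distortion, for every distortion observable, is achievable at rate
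zero.\footnote{We make no claim here about pure stationary states, whose entropy rate is the
subject of the zero-entropy-density conjecture; see Ref.~\cite{LvL}.}

\section{Independent copies of a source}
\label{sec-power}

The source $\vp^{\otimes k}$ emits, at each time, one output from each of $k$ independent copies
of $\vp$. Its decompositions may consist of states that are entangled across the copies. We show
that this brings no gain when $\vp$ is ergodic.

\begin{theorem}
\label{thm:power}
For every stationary ergodic source $\vp$ and every $k\ge1$,
\[
h(\vp^{\otimes k})=k\,h(\vp).
\]
\end{theorem}

The idea is that distant blocks of one source can stand in for independent copies. A stationary
decomposition cannot be cut into blocks and rearranged, but a measurement of the mirror chain can.
We therefore first express $e(\vp)$ in terms of measurements. Let $e_n(\vp)$ be the infimum of
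$H(A^n|X)$, where $X$ is the outcome of a POVM with finitely many elements performed on $\tA^n$ in
the state $\mu$.

\begin{lemma}
\label{lem:en}
For every stationary source, $e(\vp)=\inf_ne_n(\vp)/n=\lim_{n\to\infty}e_n(\vp)/n$.
\end{lemma}

\begin{proof}
Identify an outcome $x$ with the constant sequence $(x,\dots,x)$. The first inequality in
(\ref{eq:sandwich}) then gives $e(\vp)\le e_n(\vp)/n$ for all $n$.

Now let $D>e(\vp)$ and take the observable of Lemma~\ref{lem:log}. By Lemma~\ref{lem:real} and
(\ref{eq:pgm}), there are codes $\Lambda=\Lambda^{(n)}$ with $\od(\Lambda)\to D_{\min}\le D$. The
second inequality in (\ref{eq:sandwich}), followed by (\ref{eq:log}) and the identity
$d(\lambda^\Lambda)=\od(\Lambda)$, gives
\[
e_n(\vp)\le H(A^n|Y^n)_{\zeta^\Lambda}\le n\,\od(\Lambda)+2\ell\log d_A .
\]
Hence $\limsup_ne_n(\vp)/n\le D$.
\end{proof}

We also need the mirror state to be ergodic. The proof uses the maximality property of the form
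$K$, an idea due to Woronowicz \cite{Wor2}.

\begin{lemma}
\label{lem:erg}
If $\vp$ is ergodic, then so is $\mu$.
\end{lemma}

\begin{proof}
Suppose that $\mu=\frac12(\nu+\nu')$ with $\nu,\nu'$ stationary. The marginals of $\mu$ are $\vp$
and its transpose. Both are ergodic, so $\nu$ and $\nu'$ have these same marginals.

For finite $J$, the restriction of $\nu$ to $A_J\tA_J$ is an extension of $\rho_J$. It is therefore
obtained from $|\psi_J\rangle$ by a channel acting on $\tA_J$. In other words,
$\nu(b\otimes\bar a)=K_J(\Psi(a),b)$ for a unital completely positive map $\Psi$ on $\cA_J$. Setting
$b=1$ shows that $\Psi$ preserves $\vp$. Lemma~\ref{lem:lieb} and the Cauchy--Schwarz inequality
give $|\nu(a\otimes\bar a)|\le K_J(a,a)$. Letting $J\uparrow\mathbb{Z}$, we obtain
\[
|\nu(a\otimes\bar a)|\le K(a,a)=\mu(a\otimes\bar a)
\]
for every local $a$. The same holds for $\nu'$. As $\mu$ is the average of the two, this forces
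$\nu(a\otimes\bar a)=\mu(a\otimes\bar a)$. By polarization, $\nu=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
The entropy rate is additive, and $h=s-e$ for all stationary sources. So it suffices to show that
$e(\vp^{\otimes k})=k\,e(\vp)$. Product decompositions give $e(\vp^{\otimes k})\le k\,e(\vp)$.

For the reverse inequality, note that the mirror state of $\vp^{\otimes k}$ is $\mu^{\otimes k}$. Fix
$n$ and a POVM with finitely many elements on $k$ copies of $\tA^n$. For a state $\nu$ of $k$ copies of
$A^n\tA^n$, let $G(\nu)$ be the entropy of the $k$ copies of $A^n$, conditioned on the outcome of this
POVM. The function $G$ is continuous and concave.

Let $L=qn$ for an integer $q$, and let $N=k(L+n)$. Choose $v_1,\dots,v_k$ independently and uniformly
from $\{0,\dots,L-1\}$. For $1\le i\le k$ and $0\le j<q$, define
\[
u_{i,j}=(v_i+jn)\bmod L,\qquad W_{i,j}=(i-1)(L+n)+u_{i,j}+[1,n].
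\]
These $kq$ windows are disjoint and cover all but $kn$ sites of $[1,N]$. In a single copy of $\mu$, and
for each $j$, perform the fixed POVM on the mirror systems in $W_{1,j},\dots,W_{k,j}$. Let $\nu_{v,j}$ be
the marginal of $\mu$ on these $k$ windows. By subadditivity,
\[
e_N(\vp)\le\sum_{j=0}^{q-1}G(\nu_{v,j})+kn\log d_A .
\]
For each $j$, the offsets $u_{1,j},\dots,u_{k,j}$ are independent and uniform. The average of $\nu_{v,j}$
over $v$ is thus a state $\nu_L$ that does not depend on $j$. By concavity,
\begin{equation}
e_N(\vp)\le q\,G(\nu_L)+kn\log d_A .
\label{eq:eN}
\end{equation}

For Hermitian operators $c_1,\dots,c_k$ on $A^n\tA^n$, we have
\[
\nu_L(c_1\otimes\dots\otimes c_k)=\mu(B_1\cdots B_k),\qquad
B_i=\frac1L\sum_{u=0}^{L-1}\tau^{(i-1)(L+n)+u}(c_i).
\]
The operators $B_i$ are uniformly bounded. By Lemma~\ref{lem:erg} and stationarity, their variances in
$\mu$ tend to zero as $q\to\infty$. The Cauchy--Schwarz inequality lets us replace them, one at a time,
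by their means $\mu(c_i)$. Thus $\nu_L\to\mu_n^{\otimes k}$, where $\mu_n$ is the marginal of $\mu$ on
$A^n\tA^n$.

Divide (\ref{eq:eN}) by $N=k(q+1)n$ and let $q\to\infty$. By Lemma~\ref{lem:en},
$k\,e(\vp)\le G(\mu_n^{\otimes k})/n$. Taking the infimum over the POVM gives
\begin{equation}
k\,e(\vp)\le e_n(\vp^{\otimes k})/n\qquad\text{for all }n .
\label{eq:cost}
\end{equation}
Lemma~\ref{lem:en} does not require ergodicity, so it applies to $\vp^{\otimes k}$ and yields
$k\,e(\vp)\le e(\vp^{\otimes k})$.
\end{proof}

By the Koashi--Winter identity \cite{KW04}, $e_n(\vp)$ is the entanglement of formation between $A^n$ and a
system purifying $\mu_n$. So the gap $s(\vp)-h(\vp)$ is a density of entanglement of formation. For an
ergodic source, (\ref{eq:cost}) shows that the entanglement cost of the same states, which is
$\lim_ke_n(\vp^{\otimes k})/k$, has the same density.

\section{Conclusions and discussions}

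We have found the q-c rate distortion function of every ergodic source with finite-dimensional outputs. Its
supremum over distortion observables and attainable distortion levels is the CNT entropy. That entropy is
therefore the least rate of classical data that suffices for every symbol-wise criterion that any
measurement of the source can meet. The code may depend on the criterion. We have also shown that the CNT
entropy is additive over independent copies of an ergodic source.

Several questions remain. As for classical sources with memory, our formula is an optimization over
processes and is not a single-letter expression. It would be useful to evaluate it for finitely correlated
or quasi-free sources. We have not treated quantum side information, which Ref.~\cite{DHWW} handles for
memoryless sources under a non-disturbance condition. Finally, we have not decided whether
$h(\vp\otimes\vp')=h(\vp)+h(\vp')$ for two \emph{different} sources. The proof of Theorem~\ref{thm:power}
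uses distant blocks of a source to imitate further copies of it, and they cannot in general imitate a second
source.

\end{document}
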